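\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Prop}[Theor]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theor]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RRR}{\mathscr{R}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\rR}{\mathfrak{R}}
\newcommand{\Fd}{\mathbf{F}}
\newcommand{\ps}[2]{\left\langle #1,#2\right\rangle}

\title{Regularized geometric quantiles:\\ a short proof through averaged Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

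\begin{abstract}
Regularized geometric quantiles, introduced by Konen and Stupfler, are multivariate quantiles built on a smoothed Euclidean norm. The main theorem about them covers existence and uniqueness, invertibility of the quantile map, extremes, asymptotic normality, and stability in the regularizer. We give a short, self-contained proof of this theorem. It uses one mean value identity and the fact that the distribution function is continuous, jointly in the point and the measure, up to the sphere at infinity. The regularizer need not have a vanishing derivative at the origin. Two assertions of the original statement fail for some degenerate measures; we give counterexamples and prove corrected versions covering every case established by the original arguments.
\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

\subsection{Background}

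The geometric quantiles of \citet{Cha96} attach a point of $\R^d$ to each vector $v$ of the open unit ball $\B^d$, by minimizing an expected Euclidean distance tilted by $\ps{v}{\cdot}$. Their theory was extended to other convex losses in \citet{Kol97} and \citet{KP22}, and their behavior as $v$ approaches the unit sphere $\Sph$ was described in \citet{GS17} and \citet{PV21}. The Euclidean norm has a corner at the origin and is affine along rays, so that measures with atoms, and measures carried by a line, call for special treatment.\smallskip

\citet{KS26}, hereafter KS, remove both features by changing the loss. Let $\RRR$ be the class of non-decreasing $C^1$ maps $\rr:[0,\infty)\to[0,1]$ that are positive on $(0,\infty)$ and tend to $1$ at infinity. For $\rr\in\RRR$, set
\[
\rR(y)=\int_0^{\|y\|}\rr(s)\,ds,\qquad K(y)=\rr(\|y\|)\frac{y}{\|y\|}\quad(y\ne0),\qquad K(0)=0 .
\]
Given a Borel probability measure $P$ on $\R^d$, a random vector $Z$ with law $P$, and $v\in\overline{\B^d}$, the objective function and the \emph{$\rr$-distribution function} are
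\begin{equation}\label{eq:def}
M_v^P(x)=\E\big[\rR(x-Z)-\rR(Z)\big]-\ps{v}{x},\qquad F_P(x)=\E\big[K(x-Z)\big].
\end{equation}
No moment is needed, because $\rR$ is even and $1$-Lipschitz. A global minimizer of $M_{\alpha u}^P$ is called an \emph{$\rr$-quantile} of order $\alpha\in[0,1]$ in direction $u\in\Sph$. The main result of KS, their Theorem~1.1, lists six properties of these quantiles.

\subsection{Contribution of this paper}

We give a short proof of that result. Except in Section~\ref{sec:univ}, we assume that
\begin{equation}\label{eq:hyp}
\rr\in\RRR\ \text{ is strictly increasing and $L$-Lipschitz, with }\ \rr(0)=0 .
\end{equation}
KS also assume $\rr'(0)=0$. Dropping this condition admits the regularizers $1-(1+s)^{-\beta}$ used in their figures.

Call $x\in\R^d$ a \emph{flat point} if $P$ is carried by a line through $x$ and $\rr'(\|x-Z\|)=0$ almost surely. There is no flat point if $P$ is not carried by a line. There is none either if $\rr'>0$ on $(0,\infty)$ and $P$ is not a Dirac mass.

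\begin{Theor}\label{thm:main}
Assume \eqref{eq:hyp}. Let $P$ be any Borel probability measure on $\R^d$, and let $\alpha\in[0,1)$ and $u\in\Sph$.
\begin{enumerate}[label=(\roman*)]
\item $M_{\alpha u}^P$ is $C^2$ and strictly convex, and has exactly one minimizer $q=Q_P(\alpha u)$.
\item $M_u^P$ has no minimizer.
\item $Q_P:\B^d\to\R^d$ and $F_P:\R^d\to\B^d$ are mutually inverse homeomorphisms.
\item If $v_k\in\B^d$ and $v_k\to u$, then $\|Q_P(v_k)\|\to\infty$ and $Q_P(v_k)/\|Q_P(v_k)\|\to u$.
\item Let $P_n$ be the empirical measure of $n$ independent copies of $Z$. Put $\hat q_n=Q_{P_n}(\alpha u)$, $A=\E[\nabla^2\rR(q-Z)]$ and $B=\operatorname{Cov}(K(q-Z))$. If $q$ is not flat, then $A$ is invertible and
\[
\sqrt n\,(\hat q_n-q)\to\NN(0,A^{-1}BA^{-1})\quad\text{in distribution.}
\]
A non-degenerate centered normal limit exists if and only if $q$ is not flat and $B$ is invertible.
\item Let $I\subset[0,1)$ be a compact set such that no $Q_P(v)$ with $\|v\|\in I$ is flat. If $\alpha\in I$, $\tilde\rr\in\RRR$, and $\tilde q$ is any $\tilde\rr$-quantile of $P$ of order $\alpha$ in direction $u$, then
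\[
\|q-\tilde q\|^2\le C\int_0^\infty|\rr(s)-\tilde\rr(s)|\,ds,
\]
where $C<\infty$ depends only on $\rr$, $I$, $P$ and $\|\tilde q\|$.
\end{enumerate}
\end{Theor}

Parts (i)--(iv) are those of KS. In (v) and (vi), KS make no exception for flat points, and they assert that the normal limit is always non-degenerate. In that form, both parts are false. The matrix $B$ is singular whenever $P$ is carried by at most $d$ points, and Example~\ref{ex:flat} contradicts the unrestricted form of (vi) for every $\rr$ that they allow. Our corrections lose nothing that their arguments establish. Their Theorem~7.2, from which they obtain (v), assumes one of the two conditions above that rule out flat points, and its proof does not address the invertibility of $B$. Their proof of (vi), in their Section~A.7, uses the second of these conditions.\smallskip

KS assemble their theorem from ten results in their Sections~3 and 5--7, several lemmas, and a separate argument for (vi). Those results also treat non-smooth losses, which we do not study. Their route passes through the equality case in the convexity inequality, the exact infimum of $M_u^P$, a continuity argument from \citet{KP22}, coercivity and locally uniform convergence of the empirical objective, and a general theorem on M-estimators \citep[Theorem~5.23]{vdV98}. We know of no other proof, although parts of this one could be delegated to Legendre duality \citep[Theorem~26.5]{Roc70} or to the theory of minimizers of convex processes \citep[Theorem~2.1]{HP93}.

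None of these steps or tools is needed below. We use two facts instead.
\begin{itemize}
\item The increments of $F_P$ are $F_P(y)-F_P(x)=A_P(x,y)(y-x)$, with a matrix $A_P(x,y)$ that is positive definite for $x\neq y$. This gives strict convexity. With $y=\hat q_n$ and the measure $P_n$ it gives (v), and with $y=\tilde q$ it gives (vi). There is no remainder to estimate.
\item The map $(P,x)\mapsto F_P(x)$ is continuous up to the sphere at infinity. This gives existence. A single compactness argument then yields (iii), (iv) and the consistency of $\hat q_n$.
\end{itemize}
Beyond calculus and basic integration, the proof uses the central limit theorem for bounded i.i.d.\ vectors, Slutsky's lemma, and the fact that $P_n\to P$ weakly with probability one \citep{Var58}.\smallskip

The individual devices are classical. The formula for $\nabla^2\rR$ is in KS, and linearizing an estimating equation is a textbook method \citep[Chapter~5]{vdV98}. Deriving consistency from weak continuity of a functional is in the spirit of \citet{Ham71}. Our compactification is the cosmic closure of \citet[Chapter~3]{RW98}, and passing to the limit in the first-order condition along subsequences is how \citet{GS17} and KS find the direction of extreme quantiles. Two standard inequalities behind (vi) are credited in Section~\ref{sec:stab}. The contribution is the reduction of the whole theorem to the two facts above.

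Sections~\ref{sec:exist}--\ref{sec:stab} state the steps of the proof. Section~\ref{sec:univ}, which is independent of them, revisits the universality theorem of KS. Proofs are in Appendix~\ref{app}.

\section{Existence and uniqueness}\label{sec:exist}

Under \eqref{eq:hyp}, the loss $\rR$ turns out to have a bounded continuous Hessian $H$ on all of $\R^d$. Define the \emph{averaged Hessian}
\[
A_P(x,y)=\E\int_0^1H\big((1-t)x+ty-Z\big)\,dt,\qquad x,y\in\R^d .
\]

\begin{Prop}\label{prop:A}
(i) The maps $\rR$ and $M_v^P$ are $C^2$, the Hessian $H$ is bounded, $\nabla M_v^P=F_P-v$, and
\begin{equation}\label{eq:mv}
F_P(y)-F_P(x)=A_P(x,y)(y-x).
\end{equation}
(ii) The symmetric matrix $A_P(x,y)$ is non-negative definite. It is singular if and only if $x=y$ and this point is flat.
\end{Prop}

Next, add to $\R^d$ one point $\infty w$ for each $w\in\Sph$, and call the result $\overline{\R^d}$. We make it a compact metric space by identifying it with $\overline{\B^d}$ through $x\mapsto x/(1+\|x\|)$ and $\infty w\mapsto w$. For $x_k\in\R^d$, the convergence $x_k\to\infty w$ then means that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to w$. Extend $F_P$ by
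\[
F_P(\infty w)=w .
\]

\begin{Prop}\label{prop:cont}
Let $P_k\to P$ weakly, and let $x_k,y_k\in\R^d$. If $x_k\to x\in\overline{\R^d}$, then $F_{P_k}(x_k)\to F_P(x)$. If $(x_k,y_k)\to(x,y)\in\R^d\times\R^d$, then $A_{P_k}(x_k,y_k)\to A_P(x,y)$.
\end{Prop}

These two propositions lead to the following result, which completes Theorem~\ref{thm:main}(i)--(ii).

\begin{Theor}\label{thm:bij}
For $v\in\overline{\B^d}$, the map $M_v^P$ is strictly convex, and its minimizers are the solutions in $\R^d$ of $F_P(x)=v$. Moreover, $F_P$ is a bijection from $\R^d$ onto $\B^d$.
\end{Theor}

\section{Mapping properties and extreme \texorpdfstring{$\rr$}{r}-quantiles}\label{sec:map}

By Theorem~\ref{thm:bij}, the extended map $F_P:\overline{\R^d}\to\overline{\B^d}$ is a bijection. We keep the notation $Q_P$ for its inverse, so that $Q_P(u)=\infty u$ for $u\in\Sph$.

\begin{Theor}\label{thm:cont}
If $P_k\to P$ weakly and $v_k\in\B^d$ tends to $v\in\overline{\B^d}$, then $Q_{P_k}(v_k)\to Q_P(v)$ in $\overline{\R^d}$.
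\end{Theor}

Take $P_k=P$. The case $v\in\B^d$ says that $Q_P$ is continuous. So is $F_P$, by Proposition~\ref{prop:cont}, and Theorem~\ref{thm:main}(iii) follows. The case $v\in\Sph$ is Theorem~\ref{thm:main}(iv).

\section{Empirical \texorpdfstring{$\rr$}{r}-quantiles}\label{sec:emp}

We now fix $v=\alpha u\in\B^d$ and let the measure vary. Let $Z_1,Z_2,\dots$ be independent with law $P$, and let $P_n$, $q$, $\hat q_n$, $A=A_P(q,q)$ and $B$ be as in Theorem~\ref{thm:main}(v).

\begin{Theor}\label{thm:clt}
We have $\hat q_n\to q$ almost surely. If $q$ is not flat, then $A$ is invertible and
\[
\sqrt n\,(\hat q_n-q)=A^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big(v-K(q-Z_i)\big)+o_{\rm P}(1)\stackrel{d}{\to}\NN(0,A^{-1}BA^{-1}).
\]
\end{Theor}

This limit is non-degenerate when $B$ is invertible. The next result supplies the converse claimed in Theorem~\ref{thm:main}(v).

\begin{Prop}\label{prop:conv}
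If $\sqrt n(\hat q_n-q)\to\NN(0,\Sigma)$ in distribution with $\Sigma$ invertible, then $q$ is not flat and $B$ is invertible. Furthermore, $B$ is invertible whenever $P$ has a density.
\end{Prop}

\section{Dependence on the regularizer}\label{sec:stab}

A quantile for another regularizer is an $\rr$-quantile with a nearby index. The bound on the change of index holds for every $P$, with a constant that does not involve $P$.

\begin{Prop}\label{prop:index}
Let $\tilde\rr\in\RRR$, and let $\tilde q$ be an $\tilde\rr$-quantile of $P$ of order $\alpha$ in direction $u$. Then
\[
\|F_P(\tilde q)-\alpha u\|^2\le\sup_{s\ge0}|\rr(s)-\tilde\rr(s)|^2\le2L\int_0^\infty|\rr(s)-\tilde\rr(s)|\,ds .
\]
\end{Prop}

The first inequality says that a minimizer of a small Lipschitz perturbation is almost critical, an observation familiar from \citet{Eke74}. The second is the usual comparison between the Kolmogorov and Wasserstein distances \citep[Proposition~1.2]{Ros11}, with $\rr$ and $\tilde\rr$ viewed as distribution functions. We prove both. Together with \eqref{eq:mv} they give Theorem~\ref{thm:main}(vi).

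We do not claim that the absence of flat points is necessary for (vi) in each individual case. The following example shows that it cannot be dropped from the statement.

\begin{Example}\label{ex:flat}
Let $S\subset[0,\infty)$ be a non-empty finite set of zeros of $\rr'$. Under the hypotheses of KS, $S=\{0\}$ is always possible, and larger sets occur for suitable $\rr$. Let $P$ be uniform on $\{-su:s\in S\}$. Put $\varphi(t)=\cos^2(\pi t/4)$ for $|t|\le2$ and $\varphi(t)=0$ otherwise. For small $h>0$, let
\[
\tilde\rr(t)=\rr\Big(t+h\sum_{s\in S}\varphi\Big(\frac{t-s}{h}\Big)\Big),\qquad \alpha_h=\frac1{|S|}\sum_{s\in S}\rr(s+h).
\]
The bumps have disjoint supports and $|\varphi'|<1$, so $\tilde\rr\in\RRR$ and $\tilde\rr(s)=\rr(s+h)$ on $S$. Since $F_P(hu)=\alpha_hu$, the $\rr$-quantile of order $\alpha_h$ in direction $u$ is $q=hu$. The loss $\tilde\rR$ associated with $\tilde\rr$ satisfies
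\[
\tilde\rR(x+su)-\tilde\rR(su)\ge\tilde\rr(s)\big(\|x+su\|-s\big)\ge\tilde\rr(s)\ps{u}{x}.
\]
Averaging over $S$ shows that $\tilde q=0$ is an $\tilde\rr$-quantile with the same order and direction. Thus $\|q-\tilde q\|^2=h^2$, whereas
\[
\int_0^\infty|\rr-\tilde\rr|\le4h^2\sum_{s\in S}\sup\{\rr'(t):t\ge0,\ |t-s|\le3h\}=o(h^2).
\]
As $h\to0$, the order $\alpha_h$ stays in $I=[0,\alpha_1]$, while $\rr$, $P$ and $\tilde q$ do not change. Hence no constant $C(\rr,I,P,\|\tilde q\|)$ can work.
\end{Example}

\section{Universality of \texorpdfstring{$\rr$}{r}-distribution functions}\label{sec:univ}

Theorem~2.5 of KS shows that linearity and equivariance force the form of $F_P$ in \eqref{eq:def}. For completeness we include a brief proof. It keeps their use of $L^1$--$L^\infty$ duality, and adds an average over the orthogonal group to deal with null sets.

\begin{Theor}\label{thm:univ}
Let $\GG$ be a set of probability densities, stable under isometries of $\R^d$. Assume that $V=\operatorname{span}(\GG)$ is dense in $L^1(\R^d)$ and stable under $h\mapsto|h|$, and that every probability density in $V$ belongs to $\GG$. Let $\Fd_g:\R^d\to\overline{\B^d}$, $g\in\GG$, satisfy
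\[
\Fd_{(1-s)f+sg}=(1-s)\Fd_f+s\Fd_g,\qquad\Fd_{g\circ T^{-1}}(Tx)=U\Fd_g(x),
\]
for all $f,g\in\GG$, $s\in[0,1]$, $x\in\R^d$ and isometries $T:x\mapsto Ux+a$. Then there is a measurable $\rr:(0,\infty)\to[-1,1]$ such that $\Fd_g=F_P$ whenever $dP=g\,dx$ with $g\in\GG$. In particular, \eqref{eq:def} extends $\Fd$ linearly to all probability measures.
\end{Theor}

KS use the last condition on $\GG$ in Step~2 of their proof, but state only that $\GG$ is convex. Convexity is not enough. Take for $\GG$ the densities bounded by $1$, so that $V=L^1\cap L^\infty$, and define $\Fd$ by \eqref{eq:def} with $\rr=2\cdot\mathbf 1_{(0,\varepsilon)}$, where the ball of radius $\varepsilon$ has volume $1/2$. All other hypotheses hold. But $\Fd$ determines $\rr$ almost everywhere, so no $\rr$ with values in $[-1,1]$ represents it.

\appendix
\section{Supplementary material -- Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:exist}}

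\begin{proof}[Proof of Proposition~\ref{prop:A}]
(i) For $y\ne0$ and $s=\|y\|$, differentiation gives $\nabla\rR(y)=K(y)=(\rr(s)/s)\,y$ and
\begin{equation}\label{eq:H}
H(y)=\rr'(s)\,\frac{yy^T}{s^2}+\frac{\rr(s)}{s}\Big({\rm I}_d-\frac{yy^T}{s^2}\Big).
\end{equation}
The coefficients $\rr'(s)\in[0,L]$ and $\rr(s)/s\in(0,L]$ of these two complementary projections both tend to $\rr'(0)$ as $s\to0$. Hence $\rR$ is $C^2$ on $\R^d$, with $\nabla\rR(0)=0$ and $H(0)=\rr'(0){\rm I}_d$, and $H$ is bounded and non-negative definite. As $K$ and $H$ are bounded and continuous, we may differentiate $M_v^P$ twice under the expectation, and the derivatives are continuous. Integrating the derivative of $F_P$ from $x$ to $y$ gives \eqref{eq:mv}.\smallskip

(ii) Let $x\ne y$ and fix $z\in\R^d$. The continuous map $t\mapsto\|(1-t)x+ty-z\|$ is not constant on $[0,1]$, so its range contains an open interval. Since $\rr$ is strictly increasing, $\rr'$ is positive somewhere in that interval. At the corresponding $t$, the matrix $H((1-t)x+ty-z)$ is positive definite by \eqref{eq:H}. By continuity, so is its integral over $t$. Integrating in $z$ shows that $A_P(x,y)$ is positive definite.

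For a unit vector $e$, the expression of $H$ shows that $\ps{e}{H(y)e}=0$ if and only if $y\in\R e$ and $\rr'(\|y\|)=0$. Thus $\ps{e}{A_P(x,x)e}=0$ if and only if $Z\in x+\R e$ and $\rr'(\|x-Z\|)=0$ almost surely. Such an $e$ exists exactly when $x$ is flat.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Let $Y_k$ have law $P_k$. For finite limits, Slutsky's lemma gives $(x_k-Y_k,y_k-Y_k)\to(x-Z,y-Z)$ in distribution. Both claims follow, because $K$ and $(a,b)\mapsto\int_0^1H((1-t)a+tb)\,dt$ are bounded and continuous.

If $x_k\to\infty w$, the same lemma gives $(x_k-Y_k)/\|x_k\|\to w$ in probability. Since $\rr$ tends to $1$ at infinity, $K(x_k-Y_k)\to w$ in probability. As $K$ is bounded, $F_{P_k}(x_k)\to w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bij}]
By Proposition~\ref{prop:A},
\begin{equation}\label{eq:mono}
\ps{F_P(y)-F_P(x)}{y-x}>0\qquad\text{for }x\ne y .
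\end{equation}
So $F_P$ is injective, and $M_v^P$, whose gradient is $F_P-v$, is strictly convex. Its minimizers are therefore the solutions of $F_P(x)=v$. Since $\|K\|<1$ everywhere, $F_P(\R^d)\subset\B^d$.

Let $v\in\B^d$, and let $x_k$ minimize $M_v^P$ over $\{\|x\|\le k\}$. If $\|x_k\|<k$ for some $k$, then $F_P(x_k)=v$. Otherwise, minimality in the radial direction gives $\ps{F_P(x_k)-v}{x_k/k}\le0$ for all $k$, and $x_k\to\infty w$ along a subsequence, for some $w\in\Sph$. Proposition~\ref{prop:cont} then yields $1-\ps{v}{w}\le0$, which contradicts $\|v\|<1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:map}}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Put $x_k=Q_{P_k}(v_k)$, so that $F_{P_k}(x_k)=v_k$. By Proposition~\ref{prop:cont}, every subsequential limit $x$ of $(x_k)$ in $\overline{\R^d}$ satisfies $F_P(x)=v$, that is, $x=Q_P(v)$. Since $\overline{\R^d}$ is compact, $x_k\to Q_P(v)$.
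\end{proof}

\subsection{Proofs for Section~\ref{sec:emp}}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Theorem~\ref{thm:cont}, $\hat q_n$ is a continuous function of $(Z_1,\dots,Z_n)$, hence measurable. Almost surely, $P_n\to P$ weakly. On that event, $\hat q_n\to q$ by Theorem~\ref{thm:cont}, and then $A_n:=A_{P_n}(q,\hat q_n)\to A$ by Proposition~\ref{prop:cont}. Since $F_{P_n}(\hat q_n)=v$, identity \eqref{eq:mv} for $P_n$ reads
\begin{equation}\label{eq:lin}
A_n\sqrt n\,(\hat q_n-q)=\frac1{\sqrt n}\sum_{i=1}^n\big(v-K(q-Z_i)\big).
\end{equation}
The summands are i.i.d.\ and bounded, and they are centered because $F_P(q)=v$. The right-hand side thus tends to $\NN(0,B)$ in distribution. If $q$ is not flat, $A$ is invertible by Proposition~\ref{prop:A}, and Slutsky's lemma concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Suppose that $\ps{e}{Be}=0$ for a unit vector $e$. Then $P$ is carried by a level set of $z\mapsto\ps{e}{K(q-z)}$. By \eqref{eq:mono} applied to $K=F_{\delta_0}$, this set meets each line parallel to $e$ at most once. It is therefore Lebesgue-null, which proves the second claim.

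For the first claim, \eqref{eq:lin} and $A_n\to A$ give $A\Sigma A=B$. If $q$ were flat, with $P$ carried by $q+\R e$, we would have $Ae=0$ and hence $\ps{e}{Be}=0$. By the previous paragraph, $P$ would be a Dirac mass, so that $\hat q_n=q$ and $\Sigma=0$. Hence $q$ is not flat, and $A$ and $B=A\Sigma A$ are invertible.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stab}}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Let $\varepsilon=\sup|\rr-\tilde\rr|$, and let $M$ and $\tilde M$ be the objectives with index $\alpha u$ for $\rr$ and $\tilde\rr$. The difference of the two losses is $\varepsilon$-Lipschitz, hence so is $M-\tilde M$. As $\tilde q$ minimizes $\tilde M$, we get $M(\tilde q+h)-M(\tilde q)\ge-\varepsilon\|h\|$ for all $h\in\R^d$. Thus $\|\nabla M(\tilde q)\|\le\varepsilon$, which is the first inequality.

Fix $s\ge0$, put $\eta=|\rr(s)-\tilde\rr(s)|$, and let $0\le t\le\eta/L$. Recall that $\tilde\rr$ is non-decreasing. If $\tilde\rr(s)\ge\rr(s)$, then $(\tilde\rr-\rr)(s+t)\ge\eta-Lt$. Otherwise $\eta\le\rr(s)\le Ls$, so that $t\le s$ and $(\rr-\tilde\rr)(s-t)\ge\eta-Lt$. In both cases, integration in $t$ gives $\int_0^\infty|\rr-\tilde\rr|\ge\eta^2/(2L)$.
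\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(vi)]
On the compact set $\{(v,y):\|v\|\in I,\ \|y\|\le\|\tilde q\|\}$, the matrix $A_P(Q_P(v),y)$ is continuous by Proposition~\ref{prop:cont} and Theorem~\ref{thm:cont}, and positive definite by Proposition~\ref{prop:A}. Its eigenvalues are thus at least some $\lambda=\lambda(\rr,I,P,\|\tilde q\|)>0$. By \eqref{eq:mv} and Proposition~\ref{prop:index},
\[
\lambda^2\|\tilde q-q\|^2\le\|A_P(q,\tilde q)(\tilde q-q)\|^2=\|F_P(\tilde q)-\alpha u\|^2\le2L\int_0^\infty|\rr(s)-\tilde\rr(s)|\,ds .
\]
Take $C=2L/\lambda^2$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:univ}}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\emph{Step 1. A bounded kernel.} Suppose that a finite sum $\sum c_ig_i$ vanishes, with $g_i\in\GG$ and $c_i\ne0$. Integration gives $\sum c_i=0$. Separating signs and normalizing, we obtain two equal convex combinations, whence $\sum c_i\Fd_{g_i}(0)=0$. So $g\mapsto\Fd_g(0)$ extends to a linear map $\Lambda:V\to\R^d$. For $h\in V$, the functions $h^\pm=(|h|\pm h)/2$ are non-negative multiples of elements of $\GG$, so that $\|\Lambda h\|\le\|h^+\|_1+\|h^-\|_1=\|h\|_1$. By density and $L^1$--$L^\infty$ duality, $\Lambda h=\int J(z)h(z)\,dz$ for a Borel map $J:\R^d\to\overline{\B^d}$.\smallskip

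\emph{Step 2. A radial kernel.} For orthogonal $U$ we have $\Lambda(h\circ U^T)=U\Lambda h$, so the kernel $U^TJ(U\,\cdot)$ also represents $\Lambda$. By Fubini's theorem, so does its average $\bar J$ with respect to the Haar probability measure on the orthogonal group. This average satisfies $\|\bar J\|\le1$ and $\bar J(Uz)=U\bar J(z)$ for all $U$ and $z$. For $z\ne0$, the map $U$ that fixes $z$ and negates $z^\perp$ shows that $\bar J(z)\in\R z$. Since the group acts transitively on spheres, $\bar J(z)=-\rr(\|z\|)z/\|z\|$, where $\rr(s)=-\ps{e}{\bar J(se)}\in[-1,1]$ for any fixed unit vector $e$. Finally, equivariance under translations gives
\[
\Fd_g(x)=\Lambda\big(g(\cdot+x)\big)=\int\bar J(z-x)g(z)\,dz=\int\rr(\|x-z\|)\frac{x-z}{\|x-z\|}\,g(z)\,dz .\qedhere
\]
\end{proof}

\end{document}
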